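# Exact Limits of Privacy for Dependent Users Against Statistical Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized services collect long traces of user data, and an adversary who knows the users' statistical profiles can match anonymized traces to their owners. Takbiri, Houmansadr, Goeckel and Pishro-Nik gave sufficient conditions, on the trace length $m$ and on the noise level $a_n$ separately, for a user in a group of $s$ dependent users to have no privacy among $n$ users. We enlarge their region and prove a matching converse. First, for i.i.d. data on $r$ symbols we show that privacy is governed by $\lambda_n=nm^{-s(r-2)/2}(a_n+m^{-1/2})^s$. The user is identified if $\lambda_n\to0$. When comparable groups make up a constant fraction of the population and their joint laws are unknown, this condition is also necessary, and perfect privacy holds exactly when $\lambda_n\to\infty$. Next, for Markov data with $|E|$ transitions we prove the same with $\lambda_n=nm^{-s(|E|-r)/2}$, so the noise does not affect the threshold. Finally, we give an optimal non-cooperative obfuscation mechanism for i.i.d. data.

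## I. Introduction

Navigation, health monitoring and home automation services work better the more personal data they receive. Two protections are commonly applied before such data are released. Anonymization replaces identities by pseudonyms that are renewed every $m$ samples. Obfuscation alters each sample with probability at most $a_n$. Neither removes the long-run statistics of a trace, which can be matched with a person's known habits [4], [5]. Both reduce utility, so one wants to know exactly how much of each is needed in a population of $n$ users.

The question was first studied for independent users. Let $d$ be the number of free parameters in a user's profile. Montazeri et al. [2] obtain perfect privacy when $m$ is polynomially smaller than $n^{2/d}$. Takbiri et al. [3] add obfuscation by an $r$-ary symmetric channel with a secret error probability. They show that privacy is lost when $m$ is polynomially larger than $n^{2/d}$ and $a_n$ is polynomially smaller than $n^{-1/d}$. For i.i.d. data they state that perfect privacy holds outside this rectangle. For Markov data they observe that a long trace can reveal the error probability, but they do not find the threshold. An adversary who must learn the profiles is treated in [6].

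Dependency between users is the subject of [1]. Its main results, Theorems 3 and 4, say that a member of a group of $s$ dependent users has no privacy if
$$m=\Omega\big(n^{\frac{2}{sd}+\alpha}\big),\qquad a_n=O\big(n^{-\frac1{sd}-\beta}\big),\qquad \alpha>0,\ \beta>\alpha/4. \tag{1}$$
Its Theorems 1 and 2 are the noiseless cases. Later papers [7], [8] give similar sufficient conditions for anonymized Gaussian traces. To our knowledge, (1) remains the best published condition in the finite-alphabet model, and it has no published converse for $s\ge2$.

In this paper we determine the exact region. It is polynomially larger than (1), except for binary i.i.d. data. The symmetric channel moves an i.i.d. profile along a straight line, so it hides only one of the $r-1$ coordinates. It hides no coordinate of a Markov profile, because the error probability can be estimated as quickly as the transition probabilities. Our attack keeps the three steps of [1]: find the groups, find the target group, and order its members. Our converse builds on the idea of a set of indistinguishable users from [2], [3].

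A related line of work is database alignment [9], [10], where the adversary holds a correlated copy of the data themselves. Here the adversary holds only their distributions. Posteriors of planted geometric matchings at the critical scale are studied in [11]. We do not compute limiting posteriors at that scale.

Section II describes the model, and Section III proves general criteria for losing and keeping privacy. Section IV contains the main theorems. Section V allows dependency between groups, Section VI considers other obfuscation mechanisms, and Section VII concludes.

### A. Summary of the Results

Define
$$\lambda_n=\begin{cases} n\,m^{-s(r-2)/2}\,(a_n+m^{-1/2})^{s} & \text{for i.i.d. data},\\ n\,m^{-s(|E|-r)/2} & \text{for Markov data}.\end{cases}$$
If $\lambda_n\to0$, the adversary identifies the user. If also $a_n\to0$, the user has no privacy. For this part, the dependency among users outside the target group is arbitrary.

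If a constant fraction of the population lives in comparable groups whose joint laws are unknown, both conditions are necessary, and perfect privacy holds if and only if $\lambda_n\to\infty$. No polynomial or logarithmic gap remains. The case of one user per group also shows that the perfect privacy statement of [3] fails for $r\ge3$. Section VI recovers it with a different channel.

## II. Framework

We use the model of [1]. User $u$ has data $X_u(k)\in\mathcal A=\{0,\dots,r-1\}$ for $k=1,\dots,m$, where $m=m(n)$. The integers $r\ge2$ and $s\ge1$ are fixed. Norms are Euclidean, TV denotes total variation distance, and $O_P(1)$ means bounded in probability.

**Data Points Model:** In the *i.i.d. model*, the profile $p_u$ is the law of each data point, and $d=r-1$. In the *Markov model*, $X_u$ is a stationary chain with transition matrix $p_u$. This matrix is positive exactly on the edge set $E$ of a fixed irreducible aperiodic graph, and $d=|E|-r\ge1$.

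We identify a profile with $d$ free coordinates and write vol for Lebesgue measure in these coordinates. The profiles are i.i.d. with a density that lies in $[\delta_1,\delta_2]$, $\delta_1>0$, on an open set $\mathcal R$ of profiles and vanishes elsewhere. Given the parameters of all users, the law of $X_u$ is the one specified by $p_u$.

**Association Graph:** Two users are adjacent if their data points at a given time are dependent, given the parameters. This graph is deterministic. Group 1 consists of users $1,\dots,s$, and we write $w=(p_1,\dots,p_s)$.

**Assumption 1.** Group 1 is connected. Its parameters and data are independent of those of the other users, and their law does not depend on $n$. Given the parameters, its joint process is stationary and ergodic.

The converse needs a model for the joint law within a group. Let $V\subset\mathbb R^{\mathcal A}$ be the space of vectors with sum zero. Since $\mathbb R^{\mathcal A}=\mathrm{span}(p_u)\oplus V$, every law $\mu$ on $\mathcal A^s$ with marginals $p_1,\dots,p_s$ has a unique interaction expansion [14]:
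$$\mu=\bigotimes_{u\le s}p_u+\sum_{A\subseteq\{1,\dots,s\},\,|A|\ge2}c_A\otimes\bigotimes_{u\notin A}p_u,\qquad c_A\in V^{\otimes A}. \tag{2}$$
We call $c=(c_A)$ the *interaction* of the group.

**Assumption 2.**

(a) For a constant $\delta_3>0$, at least $\delta_3n$ groups, including Group 1, are i.i.d. copies of one another and are independent of the remaining users.

(b) In the i.i.d. model, the group's data are i.i.d. over time with law (2). In the Markov model, they form a stationary chain on $\mathcal A^s$ with transition matrix $Q$, whose row $x$ has the form (2) with $p_u(x_u,\cdot)$ in place of $p_u$. In that case $c_A$ depends on $x$ and vanishes on transitions outside $E$.

(c) Each $c_A$ lies in a fixed linear space $\mathcal L_A$ of such arrays, which may be $\{0\}$. Given $w$, the interaction has a density $h_w$ on $\prod_A\mathcal L_A$, and $w\mapsto h_w$ is continuous in $L^1$.

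Each entry of $\mu$ is affine in $c$ and positive at $c=0$, so it is almost surely positive. The same holds for the entries of $Q$ on the product graph $E^s$. Hence $Q$ is almost surely irreducible and aperiodic.

**Obfuscation Model:** Each user independently draws $R_u$ uniformly from $[0,a_n]$, where $0\le a_n\le\bar a$ for a constant $\bar a<1$. The trace $Z_u$ is the output of an $r$-ary symmetric channel with error probability $R_u$. Let $J$ be the matrix with all entries $1/r$. The channel matrix is $W_{\theta_u}$, where
$$W_\theta=\theta I+(1-\theta)J,\qquad \theta_u=1-\tfrac{r}{r-1}R_u.$$
Thus $W_\theta W_{\theta'}=W_{\theta\theta'}$, and $\theta_u$ is uniform on $[1-b_n,1]$ with $a_n\le b_n\le2a_n$. In particular,
$$|\theta_u|\le1,\qquad \mathbb E\theta_u\ge1-\bar a,\qquad \mathbb P(|\theta_u|<1/K)\le4/K\quad(K\ge2). \tag{3}$$

**Anonymization Model:** A uniform permutation $\Pi$ is drawn independently, and the traces $Y_{\Pi(u)}=Z_u$ are released.

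**Adversary Model:** The adversary sees $\mathbf Y$ and knows all profiles $\mathbf p$, the association graph and the mechanisms. The adversary does not know $\Pi$, the $R_u$ or the interactions.

Fix a time $k\le m$.

**Definition 1.** User 1 is *identifiable* if $\Pi(1)$ can be estimated with error probability tending to zero. User 1 has *no privacy* if $X_1(k)$ can be estimated with error probability tending to zero.

**Definition 2.** User 1 has *perfect privacy* if $I(X_1(k);\mathbf Y\mid\mathbf p)\to0$.

**Discussion 1:** The attacks never use Assumption 2. A converse needs something like part (a), since a group that is the only one of its size can be found from the graph alone. Part (c) expresses that the joint laws are unknown. The uniform law on all feasible interactions satisfies it. In the i.i.d. model, any connected graph is obtained by taking $\mathcal L_A\ne\{0\}$ exactly for its edges $A$.

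## III. Impact of Dependency on Statistical Matching

In this section the users apply i.i.d. random memoryless channels $W_u$, independent of everything else, with $\|W_u^{-1}\|=O_P(1)$. By (3), this includes the symmetric channel. Only Lemma 2(b) and Lemma 4 use its particular form.

### A. Losing Privacy

The *empirical covariance* of two traces is their empirical joint law minus the product of their empirical marginals. Let $\widetilde G$ join two traces when some entry of this matrix exceeds $1/\log n$ in absolute value. The following variant of [1, Lemma 1] needs no information about the users outside Group 1.

**Lemma 1.** Under Assumption 1, if $m\ge n^\alpha$ for some $\alpha>0$, then with probability tending to one the traces of Group 1 form a component of $\widetilde G$.

*Proof.* Fix the parameters and channels of Group 1, and let $u\le s$. If a function $\Phi$ changes by at most 1 when one symbol is changed, then
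$$\mathbb P\big(|\Phi(Z_u)-\mathbb E\Phi(Z_u)|\ge t\big)\le2\exp(-\gamma t^2/m),\qquad \gamma=\gamma(p_u)>0. \tag{4}$$
This is standard (see [15]). To prove it, expose the pairs $(X_u(k),Z_u(k))$ one at a time. Two copies of the chain, started anywhere, can be coupled to meet in bounded expected time and to have equal states and outputs afterwards. The Doob martingale therefore has increments bounded in terms of $p_u$, and Azuma's inequality applies.

Let $u'>s$ and condition on $Z_{u'}$, whose empirical law is $\hat q_{u'}$. Entry $(i,j)$ of the empirical covariance is
$$\frac1m\sum_{k}\mathbf 1\{Z_u(k)=i\}\big(\mathbf 1\{Z_{u'}(k)=j\}-\hat q_{u'}(j)\big).$$
By stationarity it has mean zero. By (4), an edge leaves $u$ for the outside with probability at most $2nr^2\exp(-\gamma m/\log^2n)$. This tends to zero, and bounded convergence removes the conditioning on the parameters.

Now let $u,u'\le s$ be adjacent, with true covariance matrix $\Gamma\ne0$. By ergodicity, the empirical covariance of $X_u$ and $X_{u'}$ tends to $\Gamma$. Given the data, the noise is independent across users and times. By Chebyshev's inequality, the empirical covariance of $Z_u$ and $Z_{u'}$ is therefore $W_u^{\top}\Gamma W_{u'}+o_P(1)$. Its norm is bounded away from zero in probability, so the edge is detected. ∎

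Let $v_n\ge m^{-d/2}$ be a sequence, and put $\lambda_n=nv_n^s$. The first condition says that one trace confines its profile to a set of volume $O(v_n)$.

**Condition (L).** For every $\epsilon>0$ there are a constant $C$ and a rule assigning to *every* trace $z$ a set $S(z)\subset\mathbb R^d$ with $\mathrm{vol}\,S(z)\le Cv_n$, such that $\mathbb P(p_u\notin S(Z_u))\le\epsilon$ for $u\le s$ and large $m$.

**Lemma 2.** Suppose that Assumption 1 and (L) hold.

(a) If $\lambda_n\to0$, user 1 is identifiable.

(b) For the symmetric channel, if $\lambda_n\not\to\infty$, user 1 does not have perfect privacy.

*Proof.* We work along a subsequence on which $\lambda_n$ is bounded. Then $m$ grows polynomially and $v_n\to0$. The adversary *accepts* a tuple $(y_1,\dots,y_s)$ of pseudonyms if it lists a component of $\widetilde G$ and $p_j\in S(Y_{y_j})$ for every $j$.

**First step: Finding the groups.** By Lemma 1, with probability $1-o(1)$ one component is Group 1. The others are then the components of the graph induced on the outside traces.

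**Second step: Rejecting other groups.** The $s$-vertex components of that induced graph have at most $(s-1)!\,n$ orderings in total. These orderings and their sets $S$ are functions of the outside traces, which are independent of $w$. Integrating over $w$, each ordering passes the test with probability at most $(\delta_2Cv_n)^s$. The expected number that pass is thus $O(\lambda_n)$.

**Third step: Ordering Group 1.** For distinct $u,j\le s$, the trace $Z_u$ is independent of $p_j$. Hence $\mathbb P(p_j\in S(Z_u))\le\delta_2Cv_n\to0$, and all wrong orderings are rejected with probability $1-o(1)$. The right ordering is accepted with probability at least $1-s\epsilon-o(1)$. Since $\epsilon$ is arbitrary, (a) follows.

For (b), let $N$ count the accepted tuples whose first trace shows the symbol 0 at time $k$. Let $N'$ be the corresponding count among the orderings of the second step. Put
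$$U=\mathbf 1\{X_1(k)=0\},\qquad B=\mathbf 1\{Z_1(k)=0\text{ and }p_u\in S(Z_u)\text{ for all }u\le s\}.$$
With probability $1-o(1)$ we have $N=N'+B$. Given $\mathbf p$, the count $N'$ is independent of $(B,U)$. Since $2^{-B}=1-B/2$,
$$\mathbb E\big|\mathrm{Cov}(2^{-N},U\mid\mathbf p)\big|=\tfrac12\,\mathbb E\Big[\mathbb E(2^{-N'}\mid\mathbf p)\,\big|\mathrm{Cov}(B,U\mid\mathbf p)\big|\Big]+o(1). \tag{5}$$

Let $\sigma=(1-\bar a)\,\mathbb E\,\mathrm{Var}(U\mid\mathbf p)>0$ and choose $\epsilon=\sigma/(2s)$. We have
$$\mathrm{Cov}(\mathbf 1\{Z_1(k)=0\},U\mid\mathbf p)=\mathbb E\theta_1\cdot\mathrm{Var}(U\mid\mathbf p).$$
By (3), it follows that $\mathbb E|\mathrm{Cov}(B,U\mid\mathbf p)|\ge\sigma-s\epsilon=\sigma/2$. As $\mathbb EN'$ is bounded, there is a constant $K$ with $\mathbb P(\mathbb E(N'\mid\mathbf p)>K)\le\sigma/4$. By Jensen's inequality, (5) is at least $2^{-K}\sigma/8-o(1)$. Since $2^{-N}$ is a bounded function of $(\mathbf Y,\mathbf p)$, Pinsker's inequality keeps the mutual information away from zero. ∎

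### B. Keeping Privacy

Let $\Lambda_w$ be the law of $(X_1(k),Z_1,\dots,Z_s)$ given $w$, and let $w'$ be an independent copy of $w$.

**Condition (C).** For almost every $w$ and every $\epsilon>0$ there is $\kappa>0$ such that, for all $n$,
$$\mathbb P\big(\mathrm{TV}(\Lambda_{w'},\Lambda_w)\le\epsilon\mid w\big)\ge\kappa v_n^s.$$

**Lemma 3.** Suppose that Assumption 2 and (C) hold.

(a) If $\lambda_n\to\infty$, user 1 has perfect privacy.

(b) If $\lambda_n\not\to0$, neither $\Pi(1)$ nor $X_1(k)$ can be estimated with vanishing error probability.

*Proof.* Call another copy of Group 1 *close* if its profile vector $w'$ satisfies $\mathrm{TV}(\Lambda_{w'},\Lambda_w)\le\epsilon$. Given $w$, the number of close copies is binomial with mean at least $\kappa(\delta_3-1/n)\lambda_n$.

Condition on $\mathbf p$ and suppose that $L-1$ copies are close. Replace the law of each of them by $\Lambda_w$. This changes the experiment by at most $L\epsilon$ in total variation. Let $u_1=1,u_2,\dots,u_L$ be the first members of the $L$ groups, and let $\zeta_l=X_{u_l}(k)$. In the new experiment the groups are i.i.d. Since $\Pi$ is uniform, the triples $(\zeta_l,\Pi(u_l),\mathbf Y)$ all have the same law.

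(a) This symmetry gives
$$\mathbb P(\zeta_1=i\mid\mathbf Y)=\mathbb E\Big[\frac1L\sum_l\mathbf 1\{\zeta_l=i\}\,\Big|\,\mathbf Y\Big],$$
and the right side has variance at most $\mathbb P(\zeta_1=i)/L$. The expected TV distance between the posterior and the prior of $\zeta_1$ is therefore at most $\frac12\sqrt{r/L}$. This quantity equals the TV distance between the law of $(\zeta_1,\mathbf Y)$ and the product of its marginals. In the original experiment it is thus at most $\frac12\sqrt{r/L}+2L\epsilon$.

Take $\epsilon=L^{-2}$. For fixed $L$, enough close copies exist with probability tending to one. Let $n\to\infty$ and then $L\to\infty$. Entropy is uniformly continuous on the simplex, so the mutual information tends to zero.

(b) Take $L=2$, $\rho=\mathbb P(\zeta_1\ne\zeta_2\mid w)>0$ computed in the new experiment, and $\epsilon=\rho/8$. By symmetry, any estimator of $\Pi(1)$ errs there with probability at least $1/2$. Any estimator of $\zeta_1$ errs with probability at least $\rho/2$. In the original experiment, both errors are at least $\rho/4$. Along a subsequence with $\lambda_n$ bounded below, a close copy exists with probability bounded below by a positive function of $w$. Averaging over $w$ proves the claim. ∎

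**Lemma 4.** Under Assumption 2 and the symmetric channel, if $a_n\not\to0$, then $X_1(k)$ cannot be estimated with vanishing error probability.

*Proof.* Along a subsequence, with probability at least $2^{-s}$, all entries of the channels of Group 1 exceed a constant $\rho>0$. Regard the i.i.d. model as a chain $Q$ with all rows equal to $\mu$. Choose $\ell$, depending only on the transition graph, such that $Q^\ell$ is positive.

Extend the group's process to all integer times. Reveal $\Pi$, all parameters and channels, and the group's data at the times $k'$ with $|k'-k|\ge\ell$. Before $\mathbf Y$ is seen, each value of $X_1(k)$ has conditional probability at least $(\min Q^\ell)^2$. At most $2s\ell$ released symbols remain informative, and their likelihood lies in $[\rho^{2s\ell},1]$. Each value therefore has posterior probability at least $\rho^{2s\ell}(\min Q^\ell)^2$. The mean of this bound is a positive constant. ∎

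## IV. Limits of Privacy Using Anonymization and Obfuscation

Anonymization alone is the case $a_n=0$ of the theorems below.

### A. $r$-State i.i.d. Model

**Theorem 1.** In the i.i.d. model under Assumptions 1 and 2, let
$$\lambda_n=n\,m^{-s(r-2)/2}\,(a_n+m^{-1/2})^s.$$
Then:

1. user 1 is identifiable if and only if $\lambda_n\to0$;
2. user 1 has no privacy if and only if $\lambda_n\to0$ and $a_n\to0$;
3. user 1 has perfect privacy if and only if $\lambda_n\to\infty$.

The "if" parts of 1 and 2 and the "only if" part of 3 need only Assumption 1.

**Discussion 2:** Condition (1) implies $\lambda_n\to0$. For $r=2$, Theorem 1 removes the polynomial slack from (1) and shows that its exponents are optimal. For $r\ge3$, the noise exponent in (1) is not optimal. Once $m\gg n^{2/(s(r-1))}$, the critical noise level is $n^{-1/s}m^{(r-2)/2}$, which grows with $m$. Once $m\gg n^{2/(s(r-2))}$, no admissible noise level prevents identification. For example, take $r=3$, $s=2$ and $m=n$. Then every $a_n\to0$ leaves no privacy, whereas (1) requires $a_n=O(n^{-1/4-\beta})$.

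**Discussion 3:** For independent users, [3, Theorem 2] asserts perfect privacy for arbitrary $m$ when $a_n$ vanishes polynomially more slowly than $n^{-1/(r-1)}$. This fails for $r\ge3$: with $s=1$ and $m=n^3$, Theorem 1 gives no privacy. The reason is that the channel preserves the direction from the uniform law to $p_u$, and this direction identifies the user. The two-state theorem of [3] is unaffected.

**Proof of Theorem 1.** Put $v_n=m^{-(r-2)/2}(a_n+m^{-1/2})$. We verify (L) and (C). Lemmas 2–4 then give all the claims, because the symbol $Y_{\Pi(1)}(k)$ differs from $X_1(k)$ with probability at most $a_n$.

Let $e$ be the uniform law. The channel maps $p_u$ to $q_u=e+\theta_u(p_u-e)$ and multiplies vectors in $V$ by $\theta_u$.

**First step: Condition (L).** Fix $K\ge2$ and let $\Theta=\{\theta\in[1-b_n,1]:|\theta|\ge1/K\}$. For a probability vector $q$ and $t\ge1$, define
$$S_t(q)=\{p:\ \|q-e-\theta(p-e)\|\le t/\sqrt m\ \text{ for some }\theta\in\Theta\}.$$
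Every $p\in S_t(q)$ lies within $Kt/\sqrt m$ of a point $e+(q-e)/\theta$ with $\theta\in\Theta$. Since $|1/\theta-1|\le2Ka_n$, these points lie on a segment of length at most $4Ka_n$. Hence, uniformly in $q$,
$$\mathrm{vol}\,S_t(q)\le C_K\,t^{r-1}v_n. \tag{6}$$
Assign to a trace with empirical law $\hat q$ the set $S_K(\hat q)$. We have $\mathbb E\|\hat q_u-q_u\|^2\le1/m$. By (3), the set misses $p_u$ with probability at most $K^{-2}+4/K$. This proves (L).

**Second step: A neighborhood of $w$.** Fix $w$ with all $p_u\in\mathcal R\setminus\{e\}$. For small $\eta>0$, let $\mathcal B_u\subset\mathcal R$ consist of the points
$$p_u'=p_u+t_u(p_u-e)+g_u,\qquad 0\le t_u\le\eta a_n,\quad g_u\in V,\quad \|g_u\|\le\eta m^{-1/2}.$$
This set contains a ball of radius $\eta m^{-1/2}$. It also contains a cylinder of that radius and of length $\eta a_n\|p_u-e\|$. Hence $w'\in\prod_u\mathcal B_u$ with probability at least $\kappa(w,\eta)v_n^s$, where $\kappa(w,\eta)>0$.

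It remains to show that $\mathrm{TV}(\Lambda_{w'},\Lambda_w)=o_\eta(1)$ on this product. Here $o_\eta(1)$ tends to zero with $\eta$, uniformly in $n$ and $w'$.

**Third step: Absorbing the displacement into the hidden parameters.** Draw $(\theta,c)$ given $w$, and set
$$\theta_u'=\frac{\theta_u}{1+t_u},\qquad c_A'=c_A\prod_{u\in A}(1+t_u). \tag{7}$$
The variable $\theta_u'$ is uniform on an interval of length at most $b_n$ whose endpoints are within $\eta b_n$ of those of $[1-b_n,1]$. Its law is thus within $2\eta$ of the law of $\theta_u$. The linear map $c\mapsto c'$ tends to the identity, so the density of $c'$ is within $o_\eta(1)$ of $h_w$ in $L^1$. The same is true of $h_{w'}$. We can therefore couple the true parameters under $w$ and $w'$ so that (7) holds outside an event of probability $o_\eta(1)$.

Suppose that (7) holds. Let $\nu$ and $\nu'$ be the laws of the group's obfuscated data at one time. Both have the form (2) with the *same* interaction $c_A\prod_{u\in A}\theta_u$. Their marginals are $q_u$ and $q_u+\theta_u'g_u$. The channels are doubly stochastic, so $\min\nu\ge\min\mu>0$. Consequently
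$$D(\nu'\|\nu)\le\frac{\|\nu'-\nu\|^2}{\min\mu}\le\frac{C(w,c)\,\eta^2}{m}.$$
The $m-1$ times other than $k$ contribute a divergence of at most $C(w,c)\eta^2$.

At time $k$, the law of $(X_1(k),Z_1(k),\dots,Z_s(k))$ is a polynomial in $(w,c,\theta)$, and these arguments have moved by $O(\eta)$. By Pinsker's inequality, the conditional TV distance is at most $\min\{1,C'(w,c)\eta\}$. Bounded convergence in $c$ gives (C). ∎

### B. $r$-State Markov Chain Model

**Theorem 2.** In the Markov model, all statements of Theorem 1 hold with
$$\lambda_n=n\,m^{-s(|E|-r)/2}.$$

**Discussion 4:** In [1, Theorem 4], the noise must be polynomially small. Here identification needs no condition on the noise beyond $a_n\le\bar a$, and loss of privacy needs only $a_n\to0$. Both hold as soon as $m/n^{2/(s(|E|-r))}\to\infty$. For $s=1$, the theorem supplies the Markov threshold that is missing from [3].

**Proof of Theorem 2.** We verify (L) and (C) with $v_n=m^{-d/2}$.

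Fix a user in Group 1, with transition matrix $p$, stationary law $\pi$ and channel $W_\theta$. Three consecutive data points have law $M(i,j,l)=\pi_ip_{ij}p_{jl}$. For an array $T$ on $\mathcal A^3$ and a real $t$, let $T^{(t)}$ be the result of applying $W_t$ along each index. Then $(T^{(t)})^{(t')}=T^{(tt')}$.

Write $+$ for summation over an index, and put $\Psi(T)_{ij}=T(i,j,+)/T(i,+,+)$. Thus $\Psi(M)=p$. By (4), the empirical law $\widehat T$ of consecutive triples in the obfuscated trace satisfies
$$\widehat T=M^{(\theta)}+O_P(m^{-1/2}). \tag{8}$$

**First step: An equation for the noise.** We construct a polynomial $F$ of degree at most 2, depending only on $E$, such that for almost every $p$ the function $\phi(t)=F(M^{(t)})$ satisfies
$$\phi(1)=0,\qquad\phi'(1)\ne0. \tag{9}$$

If some pair $(i,j)$ is not in $E$, take $F(T)=T(i,j,+)$. Then
$$\phi(t)=t(1-t)\frac{\pi_i+\pi_j}{r}+\frac{(1-t)^2}{r^2},$$
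and (9) holds.

If $E=\mathcal A^2$, take $F(T)=\det[T(i,0,l)]_{i,l\in\{0,1\}}$. Each slice $M(\cdot,j,\cdot)$ has rank one, so $\phi(1)=0$. Applying $W_t$ along the first or third index keeps the rank at most one. Hence only the middle index contributes to $\phi'(1)$.

Along the middle index, the slice with $j=0$ becomes $tM(\cdot,0,\cdot)+\frac{1-t}{r}\sum_jM(\cdot,j,\cdot)$. For vectors in $\mathbb R^2$ we have the identity
$$\det(xy^{\top}+\tau x'y'^{\top})=\tau\det[x,x']\det[y,y'].$$
It gives
$$\phi'(1)=-\frac{\pi_0\pi_1}{r}\sum_j(p_{00}p_{1j}-p_{10}p_{0j})(p_{00}p_{j1}-p_{01}p_{j0}).$$
The sum is a polynomial in the free coordinates of $p$ and equals 1 at $p=I$. It is therefore nonzero almost everywhere, which proves (9).

**Second step: Condition (L).** Given a trace, form the polynomial $t\mapsto F(\widehat T^{(t)})$, of degree at most 6. If it is identically zero, let $S$ be empty. Otherwise, for each real root $t$ at which $\Psi(\widehat T^{(t)})$ is defined, take the ball of radius $K/\sqrt m$ around the free coordinates of that matrix. Let $S$ be the union of these balls. Its volume is $O(K^dm^{-d/2})$ for every trace.

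By (9) and the implicit function theorem, there is a smooth function $\tau(T)$ near $M$, with $\tau(M)=1$, such that $\tau(T)$ is a simple root of $t\mapsto F(T^{(t)})$. Put $\widetilde M=\widehat T^{(1/\theta)}$. By (3) and (8), $\widetilde M=M+O_P(m^{-1/2})$. With probability tending to one, the adversary's polynomial is therefore nonzero and has the root $\tau(\widetilde M)/\theta$. This root yields
$$\Psi\big(\widetilde M^{(\tau(\widetilde M))}\big)=p+O_P(m^{-1/2}).$$
The neighborhood and the Lipschitz constants used here depend only on $p$, whose law does not depend on $n$. Taking $K$ large proves (L).

**Third step: Condition (C).** Let $\mathcal B_u$ be the ball of radius $\eta m^{-1/2}$ around $p_u$. Then $w'\in\prod_u\mathcal B_u$ with probability at least $\kappa(w,\eta)v_n^s$. For such $w'$, couple the interactions so that $c'=c$ outside an event of probability $o_\eta(1)$.

The joint transition matrices $Q$ and $Q'$ are both supported on $E^s$, and they differ by at most $C(w,c)\eta m^{-1/2}$. Moreover, $Q$ is positive on $E^s$, and the stationary law is positive and smooth near $Q$. For small $\eta$, the divergence between the two laws of the group's whole trajectory is thus at most
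$$D(\pi_{Q'}\|\pi_Q)+m\max_xD\big(Q'(x,\cdot)\,\|\,Q(x,\cdot)\big)\le C'(w,c)\,\eta^2.$$
The obfuscation has the same law in both cases and cannot increase total variation. Pinsker's inequality and bounded convergence in $c$ give (C). ∎

## V. More General Setting for the Association Graph

Assumption 1 makes Group 1 independent of everyone else. In [1], weak links between groups are also allowed, provided that the groups can be recovered from the traces [1, Lemmas 1 and 2]. The improved i.i.d. attack holds in that setting too.

**Theorem 3.** Consider the i.i.d. model without Assumptions 1 and 2. The joint law of the users may be arbitrary and may depend on all profiles. Suppose that the users are partitioned into deterministic groups, that Group 1 has size $s$, and that the adversary can recover the induced partition of the pseudonyms with probability tending to one. If the sequence $\lambda_n$ of Theorem 1 tends to zero, user 1 is identifiable. If also $a_n\to0$, user 1 has no privacy.

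*Proof.* Use the test of Lemma 2 on the recovered groups, with the sets $S_K(\hat q)$. The proof of (L) and the third step of Lemma 2 involve only the laws of individual traces, so they still apply.

Fix an ordering $(u_1,\dots,u_s)$ of another group. Let $\tau$ be the least integer $t\ge1$ such that $p_j\in S_t(q_{u_j})$ for all $j$. The true laws $q_{u_j}$ are independent of $w$, so (6) gives
$$\mathbb P(\tau\le t)\le(\delta_2C_Kt^{r-1}v_n)^s.$$
Condition on the profiles and the noise parameters. If $\tau=t>K+1$, then some $j$ has $p_j\notin S_{t-1}(q_{u_j})$. Acceptance then requires
$$\|\hat q_{u_j}-q_{u_j}\|\ge(t-1-K)/\sqrt m.$$
By Hoeffding's inequality, this has probability at most $2r\exp(-2(t-1-K)^2/r)$. Summing over $t$, the ordering is accepted with probability $O(v_n^s)$. A union bound over the $O(n)$ orderings completes the proof. ∎

## VI. Improving Privacy in the Presence of Dependency

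The symmetric channel is weak because its secret is one-dimensional. For i.i.d. data, this can be repaired without cooperation between users. Each user draws $\xi_u$ once, uniformly from $[0,a_n/r]^r$. At each time, the user outputs the symbol $j$ with probability $\xi_u(j)$. With the remaining probability $\theta_u=1-\sum_j\xi_u(j)$, the user outputs the true symbol. We call this the *replacement mechanism*.

**Theorem 4.** In the i.i.d. model, let $\lambda_n=n(a_n+m^{-1/2})^{s(r-1)}$.

(a) For the replacement mechanism, all statements of Theorem 1 hold with this $\lambda_n$.

(b) Suppose that each $Z_u$ is any function of $X_u$, $p_u$ and private randomness that changes an expected fraction at most $a_n$ of the symbols. Under Assumption 1, if $\lambda_n\to0$, user 1 is identifiable.

**Discussion 5:** Under Assumptions 1 and 2, independent noise with $a_n\gg n^{-1/(s(r-1))}$ thus gives perfect privacy for every $m$, and this order cannot be lowered. The scheme of [1, Theorem 5], for $r=2$ and groups of size at most 2, needs cooperation and non-vanishing noise, although it does not need many comparable groups.

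*Proof.* Put $v_n=(a_n+m^{-1/2})^{r-1}$. For any mechanism as in (b), we have $\|\hat q_u-p_u\|=O_P(a_n+m^{-1/2})$. A ball around $\hat q$ therefore gives (L).

If $\lambda_n\to0$, then $a_n$ is polynomially small. Obfuscating Group 1 then changes every empirical covariance involving its members by $o_P(1/\log n)$, uniformly in the other trace. The proof of Lemma 1, applied to the unobfuscated traces of Group 1 with threshold $1/(2\log n)$, shows that its conclusion still holds. The proof of Lemma 2(a) now gives (b).

For (a), the channel is $W(i,j)=\theta\mathbf 1\{i=j\}+\xi(j)$ with $\theta\ge1-\bar a$. Its inverse is bounded, and the covariance identity in Lemma 2(b) holds. If $a_n$ is bounded below, all entries are bounded below with probability at least $2^{-rs}$, so the proof of Lemma 4 applies. It remains to verify (C).

Consider the points $p_u'=p_u+y_u+g_u$, where $y_u,g_u\in V$, $\|y_u\|\le\eta a_n$ and $\|g_u\|\le\eta m^{-1/2}$. They fill a ball whose volume is of order $v_n$. Replace (7) by
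$$\xi_u'=\xi_u-\theta_uy_u,\qquad c'=c.$$
Since $y_u$ has sum zero, $\theta_u'=\theta_u$, and the affine map $\xi_u\mapsto\xi_u'$ has determinant 1. It moves points of the cube by at most $\eta a_n$, so it changes the uniform law by at most $2r^2\eta$ in total variation.

The obfuscated laws $\nu$ and $\nu'$ again have the same interaction, and their marginals differ by $\theta_ug_u$. Also $\min\nu\ge(1-\bar a)^s\min\mu$. The third step of the proof of Theorem 1 now applies, with $\xi$ in place of $\theta$. ∎

For Markov data, a richer memoryless channel usually does not help.

**Theorem 5.** In the Markov model, suppose that $E$ contains all pairs $(i,\sigma(i))$ for some permutation $\sigma$, for instance all self-loops. Let the users apply any i.i.d. random memoryless channels $W_u$, independent of everything else, with $\|W_u^{-1}\|=O_P(1)$. Under Assumptions 1 and 2, user 1 is identifiable if and only if $nm^{-sd/2}\to0$, and has perfect privacy if $nm^{-sd/2}\to\infty$.

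*Proof.* The proof of (C) in Theorem 2 applies to any such channels. For (L), we use the spectral method of Chang [12] and Mossel and Roch [13].

The polynomial $\det p$ is nonzero at a permutation matrix supported on $E$. Hence $p$ is almost surely invertible. Let $T$ be the law of three consecutive obfuscated symbols, and put $B_1=W^{\top}\mathrm{diag}(\pi)p$ and $B_2=pW$. Then $T(\cdot,j,\cdot)=B_1\,\mathrm{diag}(W(\cdot,j))\,B_2$, so
$$H_j:=T(\cdot,j,\cdot)\,T(\cdot,+,\cdot)^{-1}=B_1\,\mathrm{diag}(W(\cdot,j))\,B_1^{-1}.$$
For a standard Gaussian vector $g$, the eigenvalues of $\sum_jg_jH_j$ are the entries of $Wg$. Distinct rows of $W$ are at distance at least $1/\|W^{-1}\|$, so the inverse of the smallest eigenvalue gap is $O_P(1)$. The spectral projections $P_x$ satisfy $\mathrm{tr}(P_xH_j)=W(x,j)$.

Apply these formulas to $\widehat T$, for each of the $r!$ labelings of the eigenvalues. Then undo the estimated channel along each index and apply $\Psi$. Discard any output that is undefined or not real. Near the true values, each operation is Lipschitz. The constants and neighborhoods are controlled by $\|B_1^{-1}\|$, $\|B_2^{-1}\|$, $\|W^{-1}\|$, $\|g\|$ and the inverse gap, all of which are $O_P(1)$.

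By (4), one of the outputs is therefore $p+O_P(m^{-1/2})$. Take balls of radius $K/\sqrt m$ around the outputs, and fix a value of $g$ that does no worse than the average. This gives (L), and Lemmas 2(a) and 3 finish the proof. ∎

## VII. Conclusion

We have determined when dependent users keep or lose their privacy under anonymization and obfuscation. Table I lists the thresholds. In each row, under Assumptions 1 and 2, the user is identifiable exactly when $\lambda_n\to0$ and has perfect privacy exactly when $\lambda_n\to\infty$.

**Table I.** Exact thresholds for groups of size $s$.

| Data | Mechanism | $\lambda_n$ |
|---|---|---|
| i.i.d. | anonymization only | $n\,m^{-s(r-1)/2}$ |
| i.i.d. | with symmetric channel | $n\,m^{-s(r-2)/2}(a_n+m^{-1/2})^s$ |
| i.i.d. | with replacement mechanism | $n\,(a_n+m^{-1/2})^{s(r-1)}$ |
| Markov | with or without symmetric channel | $n\,m^{-s(\lvert E\rvert-r)/2}$ |

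The privacy guarantees do not cover an adversary who knows the joint laws within groups. We also leave open how much noise is needed when dependent Markov users apply mechanisms with memory.

## References

[1] N. Takbiri, A. Houmansadr, D. L. Goeckel, and H. Pishro-Nik, "Privacy of dependent users against statistical matching," *IEEE Trans. Inf. Theory*, 2020. arXiv:1806.11108.

[2] Z. Montazeri, A. Houmansadr, and H. Pishro-Nik, "Achieving perfect location privacy in wireless devices using anonymization," *IEEE Trans. Inf. Forensics Security*, vol. 12, no. 11, 2017.

[3] N. Takbiri, A. Houmansadr, D. L. Goeckel, and H. Pishro-Nik, "Matching anonymized and obfuscated time series to users' profiles," *IEEE Trans. Inf. Theory*, vol. 65, no. 2, 2019. arXiv:1710.00197.

[4] J. Unnikrishnan, "Asymptotically optimal matching of multiple sequences to source distributions and training sequences," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, 2015.

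[5] F. M. Naini, J. Unnikrishnan, P. Thiran, and M. Vetterli, "Where you are is who you are: User identification by matching statistics," *IEEE Trans. Inf. Forensics Security*, vol. 11, no. 2, 2016.

[6] N. Takbiri, D. L. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Asymptotic limits of privacy in Bayesian time series matching," in *Proc. CISS*, 2019.

[7] N. Takbiri, R. Soltani, D. L. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Asymptotic loss in privacy due to dependency in Gaussian traces," in *Proc. IEEE WCNC*, 2019.

[8] N. Takbiri, M. Chen, D. L. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Asymptotic privacy loss due to time series matching of dependent users," arXiv:2007.06119, 2020.

[9] D. Cullina, P. Mittal, and N. Kiyavash, "Fundamental limits of database alignment," in *Proc. IEEE ISIT*, 2018.

[10] S. Bakirtas and E. Erkip, "Distribution-agnostic database de-anonymization under obfuscation and synchronization errors," arXiv:2404.01366, 2024.

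[11] Z. Fan, T. L. H. Wee, and K. Y. Yang, "Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit," arXiv:2603.08542, 2026.

[12] J. T. Chang, "Full reconstruction of Markov models on evolutionary trees: Identifiability and consistency," *Math. Biosci.*, vol. 137, 1996.

[13] E. Mossel and S. Roch, "Learning nonsingular phylogenies and hidden Markov models," *Ann. Appl. Probab.*, vol. 16, no. 2, 2006.

[14] H. O. Lancaster, *The Chi-Squared Distribution*. Wiley, 1969.

[15] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electron. J. Probab.*, vol. 20, 2015.
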